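# The Price of Privacy for Lipschitz Statistics Under the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Many services publish statistics of their recent data only. Upadhyay (2019) asked what differential privacy costs in this *sliding window model*. We answer the question function by function for a broad class of statistics.

Let each record be an arbitrary nonnegative vector in the unit ball of a monotone norm, and let privacy hide one record. Let $f$ be any 1-Lipschitz, positively homogeneous function of the sum $x$ of the last $w$ records, and allow error $\alpha\|x\|+\tau$. Let $\Phi$ be the *flip number* of $f$, which counts how often $f$ can move by an $\alpha$ fraction of the norm while the window turns over once. We show that the optimal $\tau$ is $\varepsilon^{-1}\min\{\Phi,\sqrt{\varepsilon w}\}$ under pure privacy, and $\varepsilon^{-1}\min\{\sqrt\Phi,(\varepsilon w)^{1/3}\}$ when $0<\delta\le 1/(10w)$. This holds up to $\mathrm{poly}(1/\alpha)$ and logarithmic factors and an additive $\widetilde O(1/\varepsilon)$. The algorithm has relative error $O(\alpha)$, and the lower bound applies to relative error $\alpha^2/800$. We also reduce the flip number of every symmetric norm to a simple static parameter.

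## 1. Introduction

A store may want to report how popular its best-selling product was over the past month, and a network operator may want to report the recent load on its busiest links. Such reports are refreshed continually, and one person's record influences all of them until it expires.

Upadhyay (2019) asked for the price of privacy in this setting. He gave private algorithms for heavy hitters, and asked whether smooth histograms, the main general technique for sliding windows, can be made private. Later work gave better algorithms for heavy hitters and frequency moments, as well as a private smooth histogram (Blocki et al., 2023; Epasto et al., 2023). These results give sufficient conditions for a statistic to be cheap. They do not say which statistics are expensive.

There is one obvious strategy for any statistic. Keep publishing the old answer, and spend privacy budget only when that answer has become wrong (Dwork et al., 2010). This strategy looks wasteful. Different changes are usually caused by different people, yet everybody pays for every change.

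Our main result is that, for Lipschitz statistics of vector records with small relative error, this strategy is essentially optimal. A *single* stream on which the statistic changes often implies a lower bound against *every* private algorithm. The price of privacy can therefore be read off from a deterministic property of the function.

### 1.1. Formal Problem Description

Let $C$ be a convex cone containing $0$ in a finite-dimensional normed space, and write $u\le v$ if $v-u\in C$. We assume that the norm is *monotone*: $0\le u\le v$ implies $\|u\|\le\|v\|$. The main case is $C=\mathbb R^d_+$. Positive semidefinite matrices with a Schatten norm are another.

A *record* is any $s\in C$ with $\|s\|\le1$. A stream $s_1,\dots,s_T$ is fixed in advance, with $T\ge 2w$. Its window at time $t$ is $x_t=\sum_{i=t-w+1}^t s_i$, where $s_i=0$ for $i\le0$. A *statistic* is a function $f:C\to\mathbb R$ with $|f(x)-f(x')|\le\|x-x'\|$. It is *homogeneous* if $f(\lambda x)=\lambda f(x)$ for all $\lambda>0$. We do not assume that $f$ is monotone or convex.

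**Example 1** (Heaviest hitter). Take the $\ell_\infty$ norm on $\mathbb R^d_+$, so that a record can be any basket of items. The largest frequency $\|x\|_\infty$ is a homogeneous statistic. So are the $k$-th largest frequency and the lead of the top item over the runner-up.

**Definition 1** (Accuracy). An algorithm with outputs $y_1,\dots,y_T$ is $(\alpha,\tau,\beta)$*-accurate* if on every stream, with probability at least $1-\beta$, we have $|y_t-f(x_t)|\le\alpha\|x_t\|+\tau$ for all $t$.

When $f$ is the norm itself, this is the usual multiplicative and additive guarantee.

**Definition 2** (Differential privacy). Two streams are *adjacent* if they differ in one record. An algorithm $\mathfrak M$ is $(\varepsilon,\delta)$*-private* if $\Pr[\mathfrak M(S)\in E]\le e^\varepsilon\Pr[\mathfrak M(S')\in E]+\delta$ for all adjacent $S,S'$ and all measurable sets $E$ of output sequences.

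This notion protects a whole record, as in Jain et al. (2023). It is stronger than protecting one coordinate of a record, and our lower bounds are for the stronger notion.

Throughout, $\alpha,\varepsilon\in(0,1]$, $\varepsilon w\ge1$ and $0\le\delta\le1/(10w)$. We set
$$\gamma=1\ \text{ if }\delta=0,\qquad \gamma=2\ \text{ if }\delta>0 .$$
The notation $\widetilde O$ hides factors polylogarithmic in $T/\beta$ and, when $\delta>0$, in $1/\delta$.

**Our Contributions.** We give upper and lower bounds on the additive error of every homogeneous statistic in terms of its flip number (Theorem 3). They match up to $\mathrm{poly}(1/\alpha)$ and logarithmic factors, with relative error $16\alpha$ in the upper bound and $\alpha^2/800$ in the lower bound. Both follow from bounds at a single scale that need no homogeneity (Theorems 4 and 5). The lower bound is the main contribution. It holds even for algorithms that see the whole stream in advance and have unlimited space. On $\mathbb R^d_+$, the upper bound is attained in space sublinear in $w$ (Corollary 1).

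We then estimate the flip numbers of norms (Theorem 6 and Corollary 2). For a small constant relative error, a norm is expensive exactly when it contains a large copy of the positive part of $\ell_\infty$, up to polynomial factors.

**Challenges of the Sliding Window Model.** Packing and fingerprinting arguments need exponentially many nearby streams on which the statistic behaves differently. One stream with $K$ changes does not supply them. Its changes may be caused by disjoint groups of people, and undoing one change may destroy all the others.

With arbitrary deletions, the implication we prove is false. A counter can rise and fall many times, yet it can be released with polylogarithmic error (Dwork et al., 2010; Chan et al., 2011). A proof must therefore use the fact that records leave a window in their order of arrival.

**Our Approach.** While the window turns over once, everything that leaves was in the first window, and everything that enters is in the last. Hence the vectors responsible for *all* $K$ changes have small total norm, and a small copy of each of them fits in one record.

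We add a few such secret records to the stream. Their $c$-th secret bits move the window slightly forward along the $c$-th change. The other bits can interfere, but by the Lipschitz property they cannot erase that change. So at some point along it, the slight move has a noticeable effect on average. An accurate algorithm is then correlated with $K$ secrets of the same few people, which privacy forbids.

## 2. Prior related work

Dwork et al. (2010) introduced lazy updating for functions that change rarely. The term *flip number* is from Ben-Eliezer et al. (2020), who used it for adversarially robust streaming. On insertion-only streams, lazy updating gives small relative error and polylogarithmic additive error for monotone statistics of low sensitivity (Fichtenberger et al., 2021; Li et al., 2026; Gogate et al., 2026). Our algorithm adapts this known strategy to windows.

The lower bounds that we know of concern particular functions, or need changes that can be switched independently. The closest is that of Jain et al. (2023), who determine the purely additive error of the heaviest hitter on insertion-only streams. We borrow their plan of following secret records with public ones that read them. Li et al. (2026) show that this hardness disappears once relative error is allowed, and give nearly matching bounds for four specific tasks.

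On windows, Epasto et al. (2023) privatize the smooth histograms of Braverman & Ostrovsky (2010). For $\ell_p$, that reduction pays a factor $\alpha^{-\Theta(p)}$, and it does not apply to $\ell_\infty$. Their applications have one item per update, which is more restrictive than our setting.

We use two known results. Call a query *2-sensitive* if its values on adjacent streams differ by at most 2.

**Theorem 1** (Dwork & Roth, 2014, Chapter 3).

1. *Adding $\mathsf{Lap}(2/\varepsilon_0)$ to a 2-sensitive query is $(\varepsilon_0,0)$-private.*
2. *The mechanism* ABOVE$(\varepsilon_0)$ *draws $\nu\sim\mathsf{Lap}(4/\varepsilon_0)$ and receives 2-sensitive queries $Q_1,Q_2,\dots$. It fires, and halts, at the first $i$ with $Q_i+\mathsf{Lap}(8/\varepsilon_0)\ge\nu$. It is $(\varepsilon_0,0)$-private.*
3. *Privacy parameters add under adaptive composition. Moreover, for every $\delta'>0$, an adaptive composition of $k$ mechanisms that are $(\varepsilon_0,0)$-private is $(\varepsilon_0\sqrt{2k\ln(1/\delta')}+k\varepsilon_0(e^{\varepsilon_0}-1),\ \delta')$-private.*

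**Theorem 2** (Datar et al., 2002). *The sum of the last $w$ integers of a stream over $\{0,\dots,H\}$ can be maintained deterministically within a factor $1\pm\zeta$ in $O(\zeta^{-1}\log(wH))$ words.*

## 3. Sliding Window and Privacy

As a window turns over, its old part shrinks and its new part grows. The next definition keeps only this feature of the model.

**Definition 3** (Flip number). A *sliding path at scale $V$* is a sequence $v_c=a_c+b_c$, for $0\le c\le K$, with
$$a_0\ge\dots\ge a_K\ge0,\qquad 0\le b_0\le\dots\le b_K,\qquad \|v_c\|\le V .$$
The *flip number* $\Phi_\alpha(V)$ is the supremum of $K$ over such paths with $|f(v_c)-f(v_{c-1})|\ge\alpha V$ for all $1\le c\le K$. For homogeneous $f$ it does not depend on $V$, and we write $\Phi_\alpha$.

For a sliding path, let $g_c=a_{c-1}-a_c$ be what leaves at step $c$, and let $h_c=b_c-b_{c-1}$ be what enters. Both lie in $C$. Since $\sum_c g_c\le v_0$ and $\sum_c h_c\le v_K$,
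$$\Big\|\sum_c g_c\Big\|\le V,\qquad \Big\|\sum_c h_c\Big\|\le V. \tag{1}$$

**Example 2.** Let $u_1,\dots,u_m\in C$ satisfy $\sum_c u_c\le x$. Start with old part $x$. For each $c$ in turn, let a new copy of $u_c$ enter, and then let the old copy leave. This gives the sliding path
$$x,\ x+u_1,\ x,\ x+u_2,\ \dots,\ x$$
at scale $2\|x\|$. Taking $x=(1,\dots,1)$ and $u_c=e_c$ shows that the heaviest hitter has $\Phi_{1/2}\ge2d$.

**Theorem 3** (Main theorem). *Let $f$ be a homogeneous statistic, and let*
$$R_\alpha=\frac1\varepsilon\min\left\{\Phi_\alpha^{1/\gamma},\ (\varepsilon w)^{1/(\gamma+1)}\right\}.$$

1. *There is an $(\varepsilon,\delta)$-private, $(16\alpha,\tau,\beta)$-accurate online algorithm with $\tau=\widetilde O\big((R_\alpha+1/\varepsilon)/\alpha\big)$.*
2. *Every $(\varepsilon,\delta)$-private, $(\alpha^2/800,\ \tau,\ \alpha/64)$-accurate algorithm has $\tau\ge\alpha^3R_\alpha/80000-1$. This holds even if it receives the whole stream in advance.*

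We prove the two parts in Sections 3.1 and 3.2. We have not optimized the constants.

### 3.1. Private Estimation Over the Entire Window

Divide time into *phases* of $w$ steps. Write $x_t=a_t+b_t$, where $b_t$ sums the records of the current phase and $a_t$ sums the unexpired records of the previous phase. Within a phase, $a_t$ decreases and $b_t$ increases. The algorithm uses their norms to locate the scale of $x_t$, and updates lazily at each scale. Set
$$J=\lceil\log_2 8w\rceil+1,\qquad \Lambda=\ln(7JT/\beta),\qquad \varepsilon_0=\frac{\varepsilon}{4J},\qquad \eta_0=\frac{12\Lambda}{\varepsilon_0}.$$

Given $V_0\ge20\eta_0$, the *scales* are $V=2^iV_0$ for $0\le i<J$. For each scale, let
$$K_V=\min\{\Phi_\alpha(V),\lfloor 2w/(\alpha V)\rfloor\}.$$
Let $\varepsilon_V$ be the largest value for which Theorem 1 makes a composition of $2(K_V+1)$ mechanisms, each $(\varepsilon_V,0)$-private, $(\varepsilon_0,\delta/(2J))$-private. Put $\eta_V=12\Lambda/\varepsilon_V$. Then $\eta_V=\widetilde O((K_V+1)^{1/\gamma}/\varepsilon)$.

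---

**Algorithm 1** PRIVATE-LAZY. Run steps 1 to 3 afresh for every phase and every scale $V$.

1. **Gates.** Run one copy of ABOVE$(\varepsilon_0)$ on the queries $V/4-\|a_t\|$ and another on the queries $\|b_t\|-V/4$. The scale is *active* when the first has fired and the second has not.
2. **Refresh.** At the first active time, set $y^V=f(x_t)+\mathsf{Lap}(2/\varepsilon_V)$ and start a copy of ABOVE$(\varepsilon_V)$.
3. **Track.** At each later active time, give this copy the query $|f(x_t)-y^V|-\alpha V-2\eta_V$. If it fires, refresh as in step 2. At the $(K_V+1)$-st firing, instead freeze $y^V$ for the rest of the phase.
4. **Output** $y_t=y^V$ for the smallest active scale $V$, or $0$ if there is none.

---

**Theorem 4.** *For every statistic $f$,* PRIVATE-LAZY *is $(\varepsilon,\delta)$-private. With probability at least $1-\beta$, at every time $t$ it uses a scale $V$ with $\|x_t\|\le V\le\max\{V_0,16\|x_t\|\}$, and*
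$$|y_t-f(x_t)|\le\alpha V+3\eta_V .$$

*Proof.* We begin with privacy. All queries are 2-sensitive. Since the stream is fixed, we may analyze the algorithm as if all gates were run first.

A record affects only $b_t$ in its own phase and $a_t$ in the next. It therefore affects $2J$ gates, which together are $(\varepsilon/2,0)$-private. Given the active times, it affects $2J$ executions of steps 2 and 3. Each execution composes at most $2(K_V+1)$ mechanisms, so together they are $(\varepsilon/2,\delta)$-private. The output is a post-processing of these results.

For accuracy, the algorithm draws at most $7JT$ Laplace variables. With probability at least $1-\beta$, each has absolute value at most $\Lambda$ times its scale. Assume this holds. Then a query that fires is at least $-\eta$, and a query that does not fire is at most $\eta$, where $\eta$ is $\eta_0$ or $\eta_V$ as appropriate. Each refresh has error at most $\eta_V$.

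Recall that $\eta_0<V/8$. If $V$ is active at time $t$, then $\|a_t\|$ and $\|b_t\|$ are at most $V/4+\eta_0$, so $\|x_t\|\le V$. Conversely, suppose $\|x_t\|\le V/8$. Then the first gate has fired by time $t$. The second has not, because $\|b_t\|$ is nondecreasing. So $V$ is active. The largest scale is at least $8w\ge8\|x_t\|$, which proves the claim about the scale used.

Now fix a phase and a scale. When step 3 fires, $|f(x_t)-y^V|\ge\alpha V+\eta_V$, so $f$ has moved by at least $\alpha V$ since the last refresh. The windows at these times form a sliding path at scale $V$. Also $\|x_t-x_{t-1}\|\le2$, so each such move takes at least $\alpha V/2$ steps. Hence there are at most $K_V$ firings, and $y^V$ is never frozen. At every active time, either $y^V$ is refreshed or the query is at most $\eta_V$. Both cases give the stated error. □

*Proof of Theorem 3, part 1.* Take $V_0=\max\{R_\alpha,20\eta_0\}$. If the first term attains the minimum in $R_\alpha$, then $K_V^{1/\gamma}\le\varepsilon R_\alpha$. Otherwise $w/R_\alpha=(\varepsilon R_\alpha)^\gamma$, so $K_V\le(2/\alpha)(\varepsilon R_\alpha)^\gamma$. In both cases $\eta_V=\widetilde O((R_\alpha+1/\varepsilon)/\alpha)$. By Theorem 4, the error is at most $16\alpha\|x_t\|+\alpha V_0+3\max_V\eta_V$. □

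The algorithm need not store the window. The next proof uses clipping at each scale, as in Gogate et al. (2026).

**Corollary 1.** *If $C=\mathbb R^d_+$, part 1 of Theorem 3 holds with $32\alpha$ in place of $16\alpha$ for an algorithm that stores $\widetilde O\big(d\log(2d)\,(R_\alpha+1/\varepsilon)/\alpha^2\big)$ words. This excludes the workspace for evaluating $f$ and the norm.*

*Proof.* Rescale the coordinates so that $\|e_j\|=1$. Then all entries of a record are at most 1. Round them down to multiples of $1/(dw)$. This acts on each record separately and moves each window by at most 1.

Store $b_t$ exactly. For each phase and coordinate, apply Theorem 2 to the stream that keeps only the records of that phase. Only two phases are needed at a time. For $\zeta\le1/2$, after rescaling the estimates, this gives $\hat a_t$ with $(1-\zeta)a_t\le\hat a_t\le a_t$ in $O(d\zeta^{-1}\log(dw))$ words. Let $\hat x_t=\hat a_t+b_t$.

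The map $P_V(x)=x\min\{1,V/\|x\|\}$ is 2-Lipschitz in any norm. If $\|\hat x-x\|\le\zeta\|x\|$, then $\|P_V(\hat x)-P_V(x)\|\le4\zeta V$. This is immediate when $\|x\|\le2V$. Otherwise, multiply both vectors by $2V/\|x\|$, which changes neither image.

At scale $V$, use $P_V(\hat a_t)$ and $P_V(\hat x_t)$ in place of $a_t$ and $x_t$. Every query now has sensitivity at most $4+8\zeta V$, so multiplying the noise by $2+4\zeta V$ preserves privacy. Clipping at $V$ does not affect comparisons with thresholds below $V$, and it does not change active windows. The accuracy proof therefore applies with each $\eta$ replaced, also in step 3, by $\eta'=(2+4\zeta V)\eta+4\zeta V$.

Take $\zeta=\alpha/(400\eta^*)$, where $\eta^*\ge1$ is the largest of $\eta_0$ and the $\eta_V$. Then $\eta'\le2\eta+\alpha V/50$. For the gates this is still below $V/8$, and the error is at most $2\alpha V+6\eta_V+1$. □

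### 3.2. Error Lower Bound for Every Statistic

We now turn one sliding path into a lower bound against all private algorithms.

**Theorem 5.** *Let $f$ be any statistic. Let $K$ be an integer with $1\le K\le\Phi_\alpha(V)$ and $4KV\le w$, and suppose that*
$$n:=\left\lfloor\min\left\{\frac{\alpha V}{6},\ \frac{\alpha^2K^{1/\gamma}}{600\,\varepsilon}\right\}\right\rfloor\ge1 .$$
*For every $(\varepsilon,\delta)$-private algorithm, online or not, there are a stream and a time $t\le2w$ with $\|x_t\|\le2V$ and*
$$\Pr\big[\,|y_t-f(x_t)|>\alpha n/32\,\big]>\alpha/64 .$$

Privacy enters the proof only through the following lemma. It is a form of the packing argument (Hardt & Talwar, 2010) and of the fingerprinting argument (Tardos, 2008; Bun et al., 2014; Dwork et al., 2015). We include a proof of the version that we need.

Draw $q_1,\dots,q_K$ independently. If $\delta=0$, they are uniform on $\{0,1\}$. If $\delta>0$, they have density $1/(\pi\sqrt{q(1-q)})$ on $(0,1)$. Given $q$, draw a matrix $X\in\{0,1\}^{n\times K}$ with independent entries and $\mathbb E X_{ic}=q_c$. We write $\mathbb E_{c\leftarrow p}$ for the expectation when $q_c$ is set to $p$.

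**Lemma 1.** *Let $Y\in[0,1]^K$ be computed from $X$ by an algorithm that is $(\varepsilon,\delta)$-private with respect to replacing a row. Let*
$$\Gamma=\frac1K\sum_c\big(\mathbb E_{c\leftarrow1}Y_c-\mathbb E_{c\leftarrow0}Y_c\big).$$
*If $\delta=0$, then $\Gamma\le\sqrt{2\varepsilon n/K}$. If $\delta>0$, then $\Gamma\le4\varepsilon n/\sqrt K+7\delta n$.*

*Proof.* Suppose $\delta=0$, and let $\sigma=2q-\mathbf 1$. Then $K\Gamma=\mathbb E\langle2Y-\mathbf 1,\sigma\rangle$. Let $Y^0$ be the output on the zero matrix, which is independent of $\sigma$. Jensen's inequality, group privacy and $\cosh z\le e^{z^2/2}$ give
$$e^{K\Gamma^2}\le\mathbb E\,e^{\Gamma\langle2Y-\mathbf 1,\sigma\rangle}\le e^{\varepsilon n}\,\mathbb E\,e^{\Gamma\langle2Y^0-\mathbf 1,\sigma\rangle}\le e^{\varepsilon n+K\Gamma^2/2}.$$
This is the first bound.

Suppose $\delta>0$, and let $Z_{ic}=(X_{ic}-q_c)/\sqrt{q_c(1-q_c)}$. The function $p\mapsto\mathbb E_{c\leftarrow p}Y_c$ is a polynomial. On $(0,1)$ its derivative is $\mathbb E_{c\leftarrow p}[Y_c\sum_i(X_{ic}-p)]/(p(1-p))$. Integrating over $p$ and summing over $c$ gives
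$$K\Gamma=\pi\sum_{i=1}^n\mathbb E\langle Y,Z_i\rangle .$$

Fix $i$. Let $U=\langle Y,Z_i\rangle$ and $U'=\langle Y',Z_i\rangle$, where $Y'$ is the output when row $i$ is replaced by zeros. Given $q$, the entries of $Z_i$ have mean 0 and variance 1, and they are independent of each other and of $Y'$. So the positive and negative parts of $U'$ satisfy $\mathbb EU'_+=\mathbb EU'_-\le\sqrt K/2$.

For fixed $(q,X)$, the positive and negative parts of $\langle y,Z_i\rangle$ lie in $[0,\|Z_i\|_1]$. Also $\mathbb E\|Z_i\|_1\le K$. Privacy therefore gives
$$\mathbb EU_+\le e^\varepsilon\,\mathbb EU'_++\delta K,\qquad \mathbb EU_-\ge e^{-\varepsilon}\,\mathbb EU'_--\delta K .$$
Thus $\mathbb EU\le\sinh(\varepsilon)\sqrt K+2\delta K$. The second bound follows from $\sinh\varepsilon\le1.2\,\varepsilon$. □

*Proof of Theorem 5.* Fix a sliding path $v_0,\dots,v_K$ at scale $V$ on which each step moves $f$ by at least $\alpha V$. Let $\Delta_c=v_c-v_{c-1}=h_c-g_c$. We build secret records from $X$, choose one public point on each step of the path, and then arrange both in a stream.

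**The secret records.** Row $i$ of $X$ defines the vector
$$\frac1{2V}\sum_{c=1}^K\big(X_{ic}\,h_c+(1-X_{ic})\,g_c\big).$$
It lies in $C$ and is at most $\frac1{2V}\sum_c(g_c+h_c)$. By monotonicity and (1), it is a valid record. Let $m(X)$ be the sum of these $n$ records, and let $\theta=n/(2V)$. We use two facts:

- $\|m(X)\|\le n$ for every $X$.
- Changing column $c$ from all zeros to all ones adds exactly $\theta\Delta_c$ to $m(X)$.

**Claim 1** (Each secret column is visible somewhere). *For each $c$ there are a point $p_c$ on the segment from $v_{c-1}$ to $v_c$ and a sign $\chi_c$, both deterministic, such that*
$$\chi_c\Big(\mathbb E_{c\leftarrow1}f(p_c+m(X))-\mathbb E_{c\leftarrow0}f(p_c+m(X))\Big)\ge\frac{\alpha n}4 .$$

*Proof.* For $u\in[0,1]$, let
$$G(u)=\mathbb E_{c\leftarrow0}\,f(v_{c-1}+u\Delta_c+m(X)).$$
By the first fact, $G(0)$ is within $n$ of $f(v_{c-1})$, and $G(1)$ is within $n$ of $f(v_c)$. Let $M=\lfloor1/\theta\rfloor$. Since $\|\Delta_c\|\le2V$, we have $|G(1)-G(M\theta)|\le2V\theta=n$. Therefore
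$$|G(M\theta)-G(0)|\ge\alpha V-3n\ge\alpha V/2 .$$
Hence some $u\in\{0,\theta,\dots,(M-1)\theta\}$ satisfies
$$|G(u+\theta)-G(u)|\ge\frac{\alpha V}{2M}\ge\frac{\alpha n}4 .$$
Let $p_c=v_{c-1}+u\Delta_c$. By the second fact, $G(u+\theta)=\mathbb E_{c\leftarrow1}f(p_c+m(X))$. Take $\chi_c$ to be the sign of $G(u+\theta)-G(u)$. □

**Claim 2** (One stream visits all the points). *There are fixed times $t_1,\dots,t_K\le2w$ and a stream with $x_{t_c}=p_c+m(X)$ for every $c$. The stream consists of the secret records, in fixed positions, and records that do not depend on $X$.*

*Proof.* If $p_c=v_{c-1}+u\Delta_c$, put $a'_c=a_{c-1}-ug_c$ and $b'_c=b_{c-1}+uh_c$. Then $p_c=a'_c+b'_c$, the $a'_c$ decrease, and the $b'_c$ increase. By convexity $\|p_c\|\le V$, so $\|a'_c\|,\|b'_c\|\le V$. Set $b'_0=0$ and $a'_{K+1}=0$.

Let $\ell=\lceil V\rceil$, and let $I_j=\{j\ell+1,\dots,(j+1)\ell\}$ for $0\le j\le K+1$. Since $n\ge1$, we have $V\ge6$, so $(K+2)\ell\le4KV\le w$. Fill the stream as follows, with zeros everywhere else.

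- For $1\le c\le K$, each position in $I_{c+1}$ holds $(a'_c-a'_{c+1})/\ell$.
- The first $n$ positions of $w+I_0$ hold the secret records.
- For $1\le c\le K$, each position in $w+I_c$ holds $(b'_c-b'_{c-1})/\ell$.

These are valid records by monotonicity. At time $t_c=w+(c+1)\ell$, the unexpired records of the first kind sum to $a'_c$. The records of the third kind that have arrived sum to $b'_c$. All secret records are in the window. □

The windows in Claim 2 have norm at most $V+n\le2V$. Suppose the theorem fails. Then for every $X$ and $c$, the output $y_{t_c}$ is within $\alpha n/32$ of $f(p_c+m(X))$ with probability at least $1-\alpha/64$. Define
$$Y^*_c=\frac12+\chi_c\,\frac{f(p_c+m(X))-f(p_c)}{2n}\in[0,1].$$
Let $Y_c$ be the same expression with $y_{t_c}$ in place of $f(p_c+m(X))$, projected onto $[0,1]$. Each row of $X$ determines one record, so $Y$ is an $(\varepsilon,\delta)$-private function of $X$.

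For every fixed $X$, we have $\mathbb E|Y_c-Y_c^*|\le\alpha/64+\alpha/64$. By Claim 1,
$$\Gamma\ge\frac\alpha8-2\cdot\frac\alpha{32}=\frac\alpha{16}.$$
If $\delta=0$, Lemma 1 gives $\Gamma\le\alpha/\sqrt{300}<\alpha/16$. If $\delta>0$, we use $n\le\alpha V/6\le\alpha w/24$ and $\delta\le1/(10w)$. Lemma 1 then gives $\Gamma\le\alpha/150+7\alpha/240<\alpha/16$. Both cases are contradictions. □

*Proof of Theorem 3, part 2.* Write $R=R_\alpha$. We may assume $\Phi_\alpha\ge1$, so that $\varepsilon R\ge1$. Take $K=\lfloor(\varepsilon R)^\gamma\rfloor$ and $V=\alpha R/200$. Then $1\le K\le\Phi_\alpha$ and $4KV\le(\varepsilon R)^{\gamma+1}/\varepsilon\le w$. Since $K^{1/\gamma}\ge\varepsilon R/2$, we have $n=\lfloor\alpha V/6\rfloor$.

If $n=0$, the claimed bound is negative and there is nothing to prove. Otherwise, Theorem 5 and the accuracy guarantee give
$$\frac{\alpha^2}{800}\cdot2V+\tau>\frac{\alpha n}{32}\ge\frac{\alpha^2V}{192}-1 .$$
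Hence $\tau\ge\alpha^2V/400-1=\alpha^3R/80000-1$. □

**Remark 1** (Insertion-only streams). Theorem 3 also holds for prefix sums, with $w$ replaced by $T$ and with Definition 3 restricted to paths that have all $a_c=0$. The algorithm then has a single phase. In Claim 2, the first $w$ records are zero and can be dropped. For monotone $f$, this restricted flip number is at most $1/\alpha$.

**Remark 2** (Binary records). For the $\ell_\infty$ norm, the lower bound extends to records in $\{0,1\}^d$. Given an $(\alpha,\tau,\beta)$-accurate algorithm for such records, round each entry of a record in $[0,1]^d$ independently and without bias before passing it on. Privacy is unchanged. By Bernstein's inequality, the resulting algorithm is $(3\alpha,\ \tau+O(\alpha^{-1}\log(dT/\beta)),\ 2\beta)$-accurate.

### 3.3. Norms and Heavy Hitters

By Theorem 3, it remains to count flips. We do so when $f$ is the norm itself, using two static parameters.

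Let $D$ be the supremum of the number of vectors in $C$, each of norm at least 1, whose sum has norm at most $3/2$. On nonnegative combinations of such vectors, the norm is within a factor $3/2$ of the largest coefficient. So $D$ measures the largest copy of the positive part of $\ell_\infty$.

A norm on $\mathbb R^d$ is *symmetric* if it is invariant under permutations and sign changes. Its *doubling number* $B_\alpha$ is the largest $m$ with the following property. There are a nonzero $x\ge0$ and $m$ disjoint sets of coordinates such that doubling $x$ on any one set multiplies $\|x\|$ by at least $1+\alpha$.

**Theorem 6.** *Let $f=\|\cdot\|$.*

1. *For every monotone norm and $\alpha\le1/6$,*
$$2D\le\Phi_\alpha\le2(D+1)^{\lceil\log_{3/2}(2/\alpha)\rceil}.$$
2. *For every symmetric norm, with $C=\mathbb R^d_+$, there is $\alpha'=\Theta(\alpha^2/\log(2d/\alpha))$ such that*
$$2B_{2\alpha}\le\Phi_\alpha\le O\big((B_{\alpha'}+1)\,\alpha^{-3}\log^2(2d/\alpha)\big).$$

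The first upper bound uses the blocking argument of James (1964). The second uses level sets, a standard tool for symmetric norms (Błasiok et al., 2017).

*Proof.* Both lower bounds come from Example 2. For part 1, take $u_c$ from the definition of $D$ and $x=\sum_cu_c$. The path has scale at most 3, and $\|x+u_c\|\ge\|2u_c\|\ge\|x\|+1/2$. For part 2, let $u_c$ be the restriction of $x$ to the $c$-th set.

We turn to the upper bound in part 1. Any $D+1$ vectors in $C$ of norm at least $s$ have a sum of norm above $3s/2$. By induction, any $(D+1)^j$ such vectors have a sum of norm above $(3/2)^js$. At each flip, $g_c$ or $h_c$ has norm at least $\alpha V/2$. So $2(D+1)^j$ flips contradict (1) once $(3/2)^j\ge2/\alpha$.

For the upper bound in part 2, normalize so that $\|e_1\|=1$ and $V=1$. Set
$$\xi=\alpha/10,\qquad \omega=1+\xi,\qquad L=\lceil\log_\omega(d/\xi)\rceil,\qquad \alpha'=\frac{\alpha}{4(L+1)},\qquad B=B_{\alpha'} .$$
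The *levels* are $1,\omega^{-1},\dots,\omega^{-L}$. Let $N_x(s)$ be the number of coordinates of $x$ that are at least $s$. The reverse of a sliding path is a sliding path, so it suffices to count upward flips.

**Claim 3.** *Let $x,x'\ge0$ satisfy $\|x\|+\alpha\le\|x'\|\le1$. Then there is a level $\lambda$ such that $k=N_{x'}(\lambda)$ satisfies*
$$k>\omega N_x(\lambda/\omega)\qquad\text{and}\qquad N_x(\lambda/2)<(B+1)k .$$

*Proof.* Call a level *loud* if it satisfies the first inequality. Let $r_\lambda$ equal $\lambda$ on the first $N_{x'}(\lambda)$ coordinates and $0$ elsewhere. The coordinatewise maximum of all the $r_\lambda$ is $x'$, sorted and rounded down to levels or to zero. Its norm is at least $\|x'\|-2\xi$.

Let $z^0$ be the coordinatewise maximum of the decreasing rearrangement of $x$ and all $r_\lambda$ with $\lambda$ not loud. Then $N_{z^0}(s)\le\omega N_x(s/\omega)$ for every $s>0$. The $m$ largest coordinates of a vector $z\ge0$ sum to $\int_0^\infty\min\{m,N_z(s)\}\,ds$. So for every $m$, this sum for $z^0$ is at most $\omega^2$ times the sum for $x$. Symmetric norms respect this ordering by Ky Fan dominance (Bhatia, 1997, Chapter IV). Hence $\|z^0\|\le\omega^2\|x\|\le\|x\|+3\xi$.

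Starting from $z^0$, take the maximum with the loud $r_\lambda$ one at a time. The norm grows by at least $\alpha-5\xi=\alpha/2$ in total, and it never exceeds 2. So some step, from $z$ to $\max\{z,r_\lambda\}$, increases it by at least $2\alpha'\ge\alpha'\|z\|$.

Suppose that $N_x(\lambda/2)\ge(B+1)k$ for this level. Then $z$ has $B+1$ disjoint sets of $k\ge1$ coordinates, all at least $\lambda/2$. Doubling any one set gives a vector whose decreasing rearrangement dominates $\max\{z,r_\lambda\}$. This contradicts the definition of $B$. □

Apply Claim 3 to each upward flip from $v_{c-1}$ to $v_c$. Label the flip $(\lambda,i)$, where $2^i\le k<2^{i+1}$. There are at most $(L+1)(1+\log_2d)$ labels.

Let $c_1<\dots<c_m$ be the flips with one label. Let $S$ be the set of coordinates that are at least $\lambda/2$ in $v_{c_1-1}$ or in $v_{c_m-1}$. By Claim 3, $|S|\le4(B+1)2^i$.

Consider $c\in\{c_1,\dots,c_{m-1}\}$. At least $k(1-1/\omega)\ge\xi2^i/2$ coordinates $j$ rise from below $\lambda/\omega$ to at least $\lambda$ at this step. For each of them, $a_{c,j}\ge\lambda/2$ or $b_{c,j}\ge\lambda/2$. Since $a$ decreases and $b$ increases, $j\in S$ in either case. Moreover, $b_{c-1,j}<\lambda/\omega$ and $b_{c,j}-b_{c-1,j}\ge\lambda-\lambda/\omega$. So this step raises $\min\{b_{\cdot,j},\lambda\}$ by at least $\xi\lambda/2$.

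The potential $\sum_{j\in S}\min\{b_{c,j},\lambda\}$ is nondecreasing in $c$ and is at most $|S|\lambda$. Therefore $(m-1)\,\xi^22^i\lambda/4\le|S|\lambda$, which gives $m\le1+16(B+1)/\xi^2$. Summing over the labels completes the proof. □

**Corollary 2.** *Let $C=\mathbb R_+^d$, $\alpha\le1/2$ and $f=\|\cdot\|$. The following bounds hold, where the upper bounds omit a factor $\mathrm{poly}(\log(2d)/\alpha)$.*

| Norm | Lower bound on $\Phi_\alpha$ | Upper bound on $\Phi_\alpha$ |
|---|---|---|
| $\ell_\infty$ (heaviest hitter) | $d$ | $d$ |
| sum of the $k$ largest frequencies | $d/k$ | $d/k$ |
| $\ell_p$, $1\le p<\infty$ | $\min\{d,(2/(1+2\alpha))^p\}$ | $\min\{d,2^p\}$ |

*Proof.* We apply Theorem 6. For $\ell_\infty$, we have $B_\alpha=d$ for all $\alpha\le 1$.

For the second norm, the all-ones vector gives $B_\alpha\ge\lfloor d/k\rfloor$. Each doubled set must carry mass at least $\alpha\|x\|$, and the total mass is at most $(d/k)\|x\|$. So $B_\alpha\le d/(\alpha k)$.

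For $\ell_p$, each doubled set must carry a fraction at least $((1+\alpha)^p-1)/(2^p-1)$ of $\|x\|_p^p$. Vectors with equal nonzero entries attain the resulting bound. Hence
$$B_\alpha=\min\left\{d,\left\lfloor\frac{2^p-1}{(1+\alpha)^p-1}\right\rfloor\right\}.$$
For $\alpha\le1$, the fraction lies between $(2/(1+\alpha))^p$ and $2^p/\alpha$. □

For example, fix $\varepsilon$ and a sufficiently small constant relative error and failure probability, and let $\delta>0$. The optimal additive error for the heaviest hitter is then $\min\{\sqrt d,w^{1/3}\}$, up to logarithmic factors. On insertion-only streams it is polylogarithmic.

For $\ell_p$ with $\alpha\le1/(2p)$, the two columns agree up to a constant. With vector records, the exponential dependence on $p$ is thus unavoidable, and its base does not grow as $\alpha$ shrinks.

## 4. Discussion and Future Work

For homogeneous Lipschitz statistics of vector records, the price of privacy in a sliding window is governed by how often the answer can change. Within the slack of Theorem 3, no technique improves on lazy updating, and advance knowledge of the stream does not help.

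Three questions remain. First, can the gap between relative errors $\alpha$ and $\alpha^2$ be closed? It matters for statistics whose flip number changes sharply with $\alpha$. Second, our lower bound uses records that mix many updates. What replaces the flip number when each record must be a single item or edge? Third, what is the corresponding characterization for purely additive error? The counter shows that counting changes is not enough there.

## References

Ben-Eliezer, O., Jayaram, R., Woodruff, D. P., and Yogev, E. A framework for adversarially robust streaming algorithms. In *PODS*, 2020.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Błasiok, J., Braverman, V., Chestnut, S. R., Krauthgamer, R., and Yang, L. F. Streaming symmetric norms via measure concentration. In *STOC*, 2017.

Blocki, J., Lee, S., Mukherjee, T., and Zhou, S. Differentially private $L_2$-heavy hitters in the sliding window model. In *ICLR*, 2023.

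Braverman, V. and Ostrovsky, R. Effective computations on sliding windows. *SIAM J. Comput.*, 39(6):2113–2131, 2010.

Bun, M., Ullman, J., and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

Chan, T.-H. H., Shi, E., and Song, D. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

Datar, M., Gionis, A., Indyk, P., and Motwani, R. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31(6):1794–1813, 2002.

Dwork, C. and Roth, A. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. N. Differential privacy under continual observation. In *STOC*, 2010.

Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. Robust traceability from trace amounts. In *FOCS*, 2015.

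Epasto, A., Mao, J., Munoz Medina, A., Mirrokni, V., Vassilvitskii, S., and Zhong, P. Differentially private continual releases of streaming frequency moment estimations. In *ITCS*, 2023.

Fichtenberger, H., Henzinger, M., and Ost, L. Differentially private algorithms for graphs under continual observation. In *ESA*, 2021.

Gogate, N., Tomashevsky, K., and Zhou, S. A simple black-box framework for differentially private continual release on data streams. arXiv:2611.39229, 2026.

Hardt, M. and Talwar, K. On the geometry of differential privacy. In *STOC*, 2010.

Jain, P., Raskhodnikova, S., Sivakumar, S., and Smith, A. The price of differential privacy under continual observation. In *ICML*, 2023.

James, R. C. Uniformly non-square Banach spaces. *Annals of Mathematics*, 80(3):542–550, 1964.

Li, B., Wang, W., and Ye, P. Differentially private continual release with relative error. In *ICML*, 2026. arXiv:2608.20230.

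Tardos, G. Optimal probabilistic fingerprint codes. *J. ACM*, 55(2), 2008.

Upadhyay, J. Sublinear space private algorithms under the sliding window model. In *ICML*, 2019.
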